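# Reading welfare regret from the assignment probabilities of a stochastic treatment rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic treatment rule that updates a prior with empirical welfare is meant to express uncertainty about its own performance. We ask whether its assignment probabilities measure its welfare regret, and show that on average they do. We study linear eligibility scores with $m$ coefficients and a uniform prior. The population is fixed and has a continuous covariate, a unique optimal rule, a regular distribution near the optimal boundary, and regret that grows like the $k$th power of the distance from the optimum. When the prior is tilted by $\chi$ times normalised empirical welfare, with $\ln^2 n\le\chi\le n$, expected regret is asymptotic to the expectation of $(m-1+\sum_iK_i)/(k\chi)$. Here $K_i$ is a leave-one-out divergence that is an explicit function of individual $i$'s data and assignment probability. Under a stronger boundary condition the identity holds for all larger $\chi$, including empirical welfare maximisation. Estimating $k$ gives an estimator of regret with vanishing relative bias that uses no bandwidth, Hessian or rate of convergence. For $k>1$ we also derive a first-order formula for the welfare cost of randomising.

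## 1 Introduction

A social planner who learns an assignment rule from an experiment would like to know how much welfare the rule gives up relative to the best feasible one. This loss, the regret, is the standard criterion of statistical treatment choice, but it is hard to report. Cross-validation estimates the welfare of the chosen rule. Regret also involves the welfare of the optimal rule, which the planner does not know.

Kitagawa, Lopez and Rowley (2022; henceforth KLR) propose drawing rules from a posterior that tilts a prior by empirical welfare. One motivation is that the resulting assignment probabilities convey uncertainty about the rule and its welfare performance. We take this motivation literally and ask: *can the planner read the regret of the rule from the probabilities with which it treats people?*

For linear eligibility scores she can, in expectation. Let $m$ be the number of coefficients, $\chi$ the degree of tilting, $H_i$ the weighted outcome of individual $i$, and $Q_i$ the probability with which the posterior rule would treat that individual. Suppose that one covariate is continuous, that the data are regular near the optimal boundary, and that welfare has a unique maximiser with a nonsingular Hessian. Under a uniform prior, for $\ln^2n\le\chi=o(n)$,

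$$
\mathrm E[\text{regret}]\;\sim\;\frac{m-1}{2\chi}+\frac{\chi}{4n^2}\,\mathrm E\sum_{i=1}^nH_i^2\,Q_i(1-Q_i).\tag{1.1}
$$

The slope of the treatment effect and the density of the covariates do not appear explicitly, and the first-best rule need not be linear.

We prove three results, each for a fixed population and fixed $m$. Theorem 1 is the general form of (1.1). It allows regret to grow like any power $k\ge1$ of the distance from the optimum. Under a stronger boundary condition it covers every $\chi\ge\ln^2n$, including Empirical Welfare Maximisation (EWM). Theorem 2 gives, for $k>1$, the welfare cost of drawing from the posterior instead of using EWM. The in-sample cost of doing so enters this formula with a *negative* sign. Theorem 3 shows that the optimal posterior of KLR reveals $k$, so that the planner need not know it.

The proofs rest on one observation. Stretching the coefficients away from their optimal value is equivalent to rescaling each individual's distance from the optimal boundary. This yields an identity that holds sample by sample, and its expectation links regret to the influence of single observations. No limit experiment is needed, so one argument covers all of these exponents and degrees of tilting.

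### 1.1 Literature review

Following Manski (2004), most work on individualised assignment bounds regret from above, as do Kitagawa and Tetenov (2018), Athey and Wager (2021) and KLR. Crippa (2024) derives the limit law of regret for threshold rules from the cube-root theory of Kim and Pollard (1990). Jun, Pinkse and Wan (2015) study quasi-posterior estimators in cube-root problems. Such limit laws can be estimated by subsampling or by the bootstrap of Cattaneo, Jansson and Nagasawa (2020), using a tuning sequence and the cube-root structure. Our statistic needs neither.

Andrews, Kitagawa and McCloskey (2024) and Huang (2026) correct the in-sample performance of a selected rule. Their target is the welfare or risk of that rule, not its regret. Wainwright (2025) gives data-driven upper bounds on excess risk in least squares problems. Wang and Yang (2026) give upper bounds for Gibbs posteriors under a Bernstein condition.

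The closest antecedent is the universal law of Watanabe (2010). It concerns analytic log-likelihoods whose excess loss has variance bounded by a multiple of its mean, with $\chi$ proportional to $n$. It writes excess risk as a dimension term plus a posterior variance term, and its proof also uses a radial integration by parts. Watanabe shows by example that the law can fail without the variance condition, and asks for a more general theory. The welfare loss is discontinuous, and it violates that condition whenever $k>1$. We find that a law of the same form holds, with the variance term divided by $k$. Replacing variances by leave-one-out divergences extends it to large $\chi$. The learning curve of Amari (1993) is a related scaling law for noiseless classifiers.

We borrow three further ideas. Generalisation gaps of Gibbs posteriors are known to be symmetrised divergences (Aminian et al., 2021). For Brownian motion minus a parabola, the expected maximum is three times the variance of its location (Groeneboom, 2011; Janson, 2013). The EWM step of Theorem 2 is a counterpart of that relation and uses the convex perturbation of Pimentel (2014). Finally, estimating an exponent from a tempered posterior follows Watanabe (2013).

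## 2 Model and Setup

### 2.1 Notation and setting

The planner observes independent draws $(Y_i,D_i,X_i)$, $i=1,\dots,n$, of an outcome, a binary treatment and covariates from a distribution $P$. The vector $X\in\mathbb R^m$, $m\ge2$, has first coordinate one. As in KLR, the experiment is externally valid and unconfounded, $Y\in[0,M]$, and the known propensity score $e(X)$ lies in $[\psi,1-\psi]$ for some $\psi>0$. Put

$$
H=\frac{\psi Y/M}{e(X)D+(1-e(X))(1-D)}\in[0,1],\qquad \Gamma=(2D-1)H .
$$

A unit vector $\beta$ indexes the rule $f_\beta(x)=1(x^\top\beta\ge0)$. Its welfare risk is

$$
R(\beta)=\mathrm E\big[H\cdot1(f_\beta(X)\ne D)\big]=\mathrm E\big[HD-\Gamma f_\beta(X)\big],
$$

with sample analogue $R_n(\beta)$. Its regret is $\rho(\beta)=R(\beta)-\overline R$, where $\overline R=\inf R$. Multiplication by $M/\psi$ converts regret to units of the outcome. A superscript $\Pi$ denotes an average over $\beta\sim\Pi$.

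**Assumption 1 (Covariates and identification).** We have $X=(Z,X_m)$ with $|Z|\le b$, and $X_m$ has a uniformly bounded conditional density given $Z$. There is a unit vector $\overline\beta$ with $\overline\beta_m\ne0$ and $\rho(\overline\beta)=0$ such that $\inf\{\rho(\beta):|\beta-\overline\beta|\ge t\}>0$ for every $t>0$.

Changing the sign of $X_m$ if necessary, we take $\overline\beta_m>0$. Write $d=m-1$ and $S=X^\top\overline\beta/\overline\beta_m$. Rules with $\beta_m>0$ take the form $1(S\ge Z^\top\theta)$ with $\theta\in\mathbb R^d$, and $\theta=0$ is optimal. We use $\theta$ and $\beta$ interchangeably as arguments.

Write the law of $(S,\Gamma)$ given $Z=z$ as $\mathrm ds\,\nu_{s,z}(\mathrm d\gamma)$. Thus $\nu_{s,z}$ is the conditional law of $\Gamma$ multiplied by the conditional density of $S$.

**Assumption 2 (Regular boundary).** There are $s_0,c_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds. For all $z$, and all $s,s'$ of the same sign with $0<|s|,|s'|\le t\le s_0$,

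$$
\int\gamma^2\,\mathrm d\nu_{s,z}\ge c_0,\qquad
\Big|\int\varphi\,\mathrm d\nu_{s,z}-\int\varphi\,\mathrm d\nu_{s',z}\Big|\le\omega(t)\,|\ln(s/s')|
$$

whenever $|\varphi|\le1$ and $|\varphi'|\le1$ on $[-1,1]$.

The second inequality is weaker than Lipschitz dependence on $s$, and it permits a jump at the boundary. We use the following strengthening only for $\chi>n$.

**Assumption 2′.** For the same $z,s,s',t$, we also have $\nu_{s,z}\le\exp\big(\omega(t)|\ln(s/s')|\big)\,\nu_{s',z}$.

Let $a(s,z)=\int\gamma\,\mathrm d\nu_{s,z}$. For small $\theta$, regret and its radial derivative are

$$
\rho(\theta)=\mathrm E\int_0^{Z^\top\theta}a(s,Z)\,\mathrm ds,\qquad
\dot\rho(\theta)\equiv\frac{\mathrm d}{\mathrm dt}\rho(t\theta)\Big|_{t=1}=\mathrm E\big[Z^\top\theta\cdot a(Z^\top\theta,Z)\big].\tag{2.1}
$$

**Assumption 3 (Margin exponent).** There is a finite $k$ such that $\dot\rho(\theta)/\rho(\theta)\to k$ as $\theta\to0$.

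Since $\rho$ is Lipschitz in $\theta$, necessarily $k\ge1$. We have $k=2$ whenever $\rho$ is twice continuously differentiable with a nonsingular Hessian at zero.

Every other exponent also occurs. Take a binary outcome, a constant propensity score, and a conditional density of $S$ that is Lipschitz and bounded away from zero near $s=0$, uniformly in $z$. Let the success probabilities of the two arms there be $\frac12\pm\frac14\operatorname{sign}(s)|s|^\alpha$, with $\alpha\ge0$. Given Assumption 1, Assumptions 2, 2′ and 3 then hold with $k=1+\alpha$.

### 2.2 Posterior assignment rules and the influence of an observation

Let $\pi_0$ be uniform on the unit sphere. For $0<\chi<\infty$, define

$$
\mathrm d\Pi_\chi\propto\exp(-\chi R_n)\,\mathrm d\pi_0 .
$$

Let $\Pi_\infty$ be $\pi_0$ conditioned on the minimisers of $R_n$. This is EWM with random tie-breaking. The minimisers have positive prior mass, because slightly raising the intercept of any rule makes all its sample inequalities strict without changing its assignments. Our object of interest is expected regret,

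$$
r_n(\chi)=\mathrm E\,\rho^{\Pi_\chi}.
$$

Let $\Pi_{\chi,-i}$ be the posterior obtained on replacing $H_i$ by zero. Let $Q_i$ and $Q_{-i}$ be the probabilities with which $\Pi_\chi$ and $\Pi_{\chi,-i}$ treat an individual with covariates $X_i$. For finite $\chi$, put $u_i=\chi\Gamma_i/n$. Since $\mathrm d\Pi_\chi/\mathrm d\Pi_{\chi,-i}\propto\exp(u_if_\beta(X_i))$,

$$
K_i\equiv\mathrm{KL}(\Pi_{\chi,-i}\|\Pi_\chi)=\Lambda(u_i,Q_{-i}),\qquad
\Lambda(u,Q)\equiv\ln(1-Q+Qe^u)-uQ.\tag{2.2}
$$

**Definition 1 (Regret statistic).**

$$
T_n(\chi)=\frac1\chi\Big(m-1+\sum_{i=1}^nK_i\Big),\qquad
T_n(\infty)=\sum_{i=1}^n\big(R_n^{\Pi_{\infty,-i}}-\min R_n\big).
$$

## 3 Regret and the amount of randomisation

### 3.1 An identity for expected regret

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Then, uniformly over $\ln^2n\le\chi\le n$,*

$$
\frac{\mathrm E\,T_n(\chi)}{r_n(\chi)}\longrightarrow k .
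$$

*If Assumption 2′ also holds, the convergence is uniform over $\ln^2n\le\chi\le\infty$.*

**Corollary 1.** *Under Assumptions 1–3, if $\ln^2n\le\chi=o(n)$, then*

$$
r_n(\chi)\sim\frac{m-1}{k\chi}+\frac{\chi}{2kn^2}\,\mathrm E\sum_{i=1}^nH_i^2Q_i(1-Q_i).
$$

Both results are proved in Appendix A.3. The error is small relative to the regret itself, whatever its order. The first term depends only on the dimension, the exponent and the tilting. The second is a weighted count of the individuals about whom the posterior is undecided, and it carries essentially all of the regret once $1/\chi$ is small relative to $r_n(\chi)$. Because $k\ge1$, the statistic $T_n(\chi)$ is asymptotically conservative in mean even without division by $k$.

At $\chi=\infty$ the theorem concerns EWM. Delete one observation, re-optimise, and record the loss of full-sample empirical welfare. The sum of these $n$ losses has expectation asymptotic to $k$ times expected regret.

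### 3.2 The welfare cost of randomising

Drawing from $\Pi_\chi$ instead of maximising raises empirical risk by

$$
\Delta_n(\chi)=R_n^{\Pi_\chi}-\min R_n\ge0 .
$$

It is tempting to report $\Delta_n(\chi)$ as the cost of stochastic assignment. The population cost is related to it as follows.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $k>1$. Then, uniformly over $\chi\ge\ln^2n$,*

$$
r_n(\chi)-r_n(\infty)=\frac1{2k-1}\Big(\frac{2(m-1)}\chi-\mathrm E\,\Delta_n(\chi)\Big)+o\big(r_n(\chi)+r_n(\infty)\big).
$$

*In particular,*

$$
r_n(\chi)\le(1+o(1))\Big(r_n(\infty)+\frac{2(m-1)}{(2k-1)\chi}\Big).
$$

The proof is in Appendix A.4. At given $m$, $k$ and $\chi$, a larger expected in-sample cost means a smaller first-order population cost. In the smooth case $k=2$, the first-order cost is at most $2(m-1)/(3\chi)$. The planner can compute this cap before seeing any data.

### 3.3 Adapting to the margin exponent

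KLR choose the posterior that minimises a PAC-Bayes bound at a fixed level $\epsilon\in(0,1)$. Their Theorem 2 identifies it as $\Pi_{\hat\chi}$, where $\hat\chi$ solves

$$
\chi^2=8n\big(\mathrm{KL}(\Pi_\chi\|\pi_0)+\ln(2\sqrt n/\epsilon)\big).\tag{3.1}
$$

A positive solution exists, since the divergence is continuous in $\chi$ and lies in $[0,\chi]$. Let $\hat\chi$ be any measurable choice of one, and define

$$
\hat\lambda=\hat\chi\cdot\Delta_n(\hat\chi),\qquad \hat r_n(\chi)=\frac{\hat\lambda}{m-1}\,T_n(\chi).
$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $\lambda=(m-1)/k$. Almost surely,*

$$
\hat\lambda\to\lambda,\qquad
\rho^{\Pi_{\hat\chi}}\sim\frac{\lambda}{\hat\chi}\sim\frac{\lambda}{2\sqrt{(1+\lambda)\,n\ln n}} .
$$

*Moreover, $\mathrm E\,\hat r_n(\chi)/r_n(\chi)\to1$ uniformly over $\ln^2n\le\chi\le n$. Under Assumption 2′ this holds uniformly over $\ln^2n\le\chi\le\infty$.*

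The proof is in Appendix A.5. The same estimator therefore has vanishing relative bias whether the treatment effect jumps at the boundary, crosses zero linearly, or vanishes there to a higher order.

The theorem also gives the realised regret of the optimal posterior of KLR. When $k=2$ it is asymptotic to $(m-1)/\sqrt{8(m+1)\,n\ln n}$. This holds for each fixed population and is not a worst-case rate.

## 4 Implementation

For finite $\chi$, no refitting is needed, because

$$
Q_{-i}=\frac{Q_ie^{-u_i}}{1-Q_i+Q_ie^{-u_i}} .
$$

The planner substitutes this into (2.2) and forms $T_n(\chi)$. She divides by two if she is prepared to assume the smooth case, and otherwise multiplies by $\hat\lambda/(m-1)$. We take the posterior probabilities and $\min R_n$ as given, and do not address the cost of computing them when $m$ is large.

The same quantities estimate the performance of the optimal rule. On the ranges of $\chi$ in Theorem 3, the statistic

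$$
\frac1n\sum_{i=1}^n(H_iD_i-\Gamma_iQ_{-i})-\hat r_n(\chi)
$$

has expectation $\overline R+o(r_n(\chi))$. Indeed, the first term has expectation $\overline R+\mathrm E\rho^{\Pi_{\chi,-n}}$, and Lemma 3 below shows that $\mathrm E\rho^{\Pi_{\chi,-n}}\sim r_n(\chi)$.

## 5 Illustration

Theorem 1 can be checked by hand in a noiseless example. Let $m=2$, let $S$ be uniform on $[-1,1]$, and let $e(X)=1/2$. Let the potential outcomes be $Y_1=M\cdot1(S\ge0)$ and $Y_0=M\cdot1(S<0)$. Each observation has weight $2\psi$ or zero with equal probability, and $\rho(\theta)=\psi|\theta|/2$ near zero. Hence $k=1$.

To first order, EWM draws its threshold uniformly from the interval $(-A,B)$ between the two observations of positive weight that bracket zero. Here $A$ and $B$ are independent exponentials with mean $4/n$. Therefore

$$
r_n(\infty)\sim\frac\psi2\,\mathrm E\frac{A^2+B^2}{2(A+B)}=\frac{4\psi}{3n}.
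$$

Only these two observations contribute to $T_n(\infty)$. Deleting either adds a third spacing to the interval. The new threshold falls in that spacing with probability $1/3$ on average, at an empirical cost of $2\psi/n$. Thus $\mathrm E\,T_n(\infty)\sim4\psi/(3n)$, as the theorem requires.

## 6 Conclusion

Under Assumptions 1–3, the assignment probabilities of a posterior over linear rules determine its expected regret to first order. The conversion factor depends on the population only through the margin exponent, and that exponent can be estimated.

Several questions remain. *How variable is the regret statistic?* We prove that the relative bias of $\hat r_n(\chi)$ vanishes, not that it is consistent. We expect it to be noisy when $k>1$ and the posterior is nearly degenerate, because its mean should then come from rare near-ties. *Does the identity survive variational approximation?* Our results concern the exact posterior and do not cover the von Mises-Fisher approximation of KLR. *Can randomising reduce regret?* By Theorem 2, a first-order gain over EWM when $k>1$ would require $\mathrm E\,\Delta_n(\chi)$ to exceed $2(m-1)/\chi$. We do not know whether this can happen.

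## A Proofs

### A.1 Preliminaries

Throughout, Assumptions 1–3 hold and $n$ is large. Unsubscripted constants $c,C>0$ depend only on the population and on $\epsilon$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the values of $\chi$ and $\tau$ under consideration.

Let $B_t=\{|\theta|\le t\}$, which we also view as a subset of the sphere. Let $\varpi$ be the density of $\pi_0$ in the coordinate $\theta$; it is smooth and positive. For a Lipschitz function $w$, write $\dot w=\theta^\top\nabla w$. For $w=\rho$ this agrees almost everywhere with (2.1).

Integrating Assumption 3 along rays shows that, for any $k_1<k<k_2$ and all small $\theta$,

$$
c_{k_2}|\theta|^{k_2}\le\rho(\theta)\le C_{k_1}|\theta|^{k_1}.\tag{A.1}
$$

Put $Q^u=Qe^u/(1-Q+Qe^u)$, so that $Q_i=Q_{-i}^{u_i}$. We have $\partial_u\Lambda=Q^u-Q$ and $\partial_u^2\Lambda=Q^u(1-Q^u)$. The logarithmic derivative of the last expression is $1-2Q^u\in[-1,1]$. Hence $0\le\Lambda\le|u|$, the function $\Lambda$ vanishes at $Q\in\{0,1\}$, and

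$$
2\Lambda(u,Q),\quad u(Q^u-Q),\quad u^2Q^u(1-Q^u)\quad\text{each lie within a factor }e^{|u|}\text{ of }u^2Q(1-Q).\tag{A.2}
$$

Let $\xi=R_n-R$. For $|\tau|\le1/2$, define the perturbed criterion

$$
U_\tau=\overline R-R_n+\tau\rho=-(1-\tau)\rho-\xi .
$$

Its oscillation over the sphere is at most $3/2$.

**Lemma 1.** *There is an event $\mathcal E_n$, whose complement has negligible probability, on which:*

1. $\sup_\beta|\xi(\beta)|\le\ln n/\sqrt n$;
2. $|\xi(\theta)-\xi(\theta')|\le C\big(\ln n\sqrt{|\theta-\theta'|/n}+\ln^2n/n\big)$ *for all $\theta,\theta'\in B_1$;*
3. $\chi^{-1}\ln\int e^{\chi U_\tau}\mathrm d\pi_0\ge\sup U_\tau-C\ln^2n/n-C\ln n/\chi$ *for all $\chi>0$ and $|\tau|\le1/2$.*

*Proof.* Linear rules label $n$ points in at most $(n+1)^m$ ways. Symmetrisation and Hoeffding's inequality give $\Pr(\sup|\xi|>t)\le8(n+1)^me^{-nt^2/32}$, which proves part 1.

For part 2, take a $1/n$-net of $B_1$ with $O(n^d)$ points. For two net points, $\xi(\theta)-\xi(\theta')$ is an average of bounded centred variables with variance at most $C|\theta-\theta'|$. Bernstein's inequality and a union bound prove the claim on the net. A rule within $1/n$ of a net point $\theta$ differs from it only at observations with $|S_i-Z_i^\top\theta|\le b/n$. The number of such observations is binomial with bounded mean. Except with negligible probability, it is at most $\ln^2n$ at every net point. Since $R$ is Lipschitz in $\theta$, part 2 follows.

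By part 1 and Assumption 1, $\sup U_\tau$ is approached within $B_{1/2}$. By part 2, moving a distance $1/n$ from there changes $U_\tau$ by at most $C\ln^2n/n$. A ball of that radius has prior mass at least $cn^{-d}$. This proves part 3. ∎

### A.2 The dilation identity

Fix $\delta\in(0,1)$ with $b\delta<s_0$. Let $w\ge0$ be a non-random Lipschitz function on $\mathbb R^d$, supported in $B_\delta$, with $\int w>0$. Write $\langle\cdot\rangle$ for averages under the density proportional to $we^{-\chi R_n}$, and $\langle\cdot\rangle_{-i}$ for the leave-one-out versions. Let $K_i^w$ be the corresponding divergences (2.2).

**Lemma 2.** *Let $0<\chi<\infty$. Suppose that $\chi\le n$ or that Assumption 2′ holds. Then*

$$
\chi\,\mathrm E\langle\dot\rho\rangle_{-n}=d+\mathrm E\langle\dot w/w\rangle+(1+\vartheta)\,\mathrm E\sum_{i=1}^nK_i^w\qquad\text{for some }|\vartheta|\le C\omega(b\delta).
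$$

*Proof.* Let $f_i(\theta)=1(Z_i^\top\theta\le S_i)$. The posterior density is proportional to $w\prod_je^{u_jf_j}$. Let $N$ be the integral of this function, and $N_{-i}$ the integral without the $i$th factor. Let $Q_{-i}(\cdot,z)$ be the distribution function of $z^\top\theta$ under $\langle\cdot\rangle_{-i}$. Its density is

$$
q_{-i}(s,z)=\frac1{|z|N_{-i}}\int_{\{z^\top\theta=s\}}w\prod_{j\ne i}e^{u_jf_j}\,\mathrm d\sigma ,
$$

where $\sigma$ is surface measure. Since $|z|\ge1$, this density is bounded for fixed $\chi$ and $w$. This justifies the uses of Fubini's theorem below.

*Step 1: an identity in each sample.* The hyperplanes $\{Z_i^\top\theta=S_i\}$ are almost surely distinct, and $\prod_je^{u_jf_j}$ is constant on each cell that they cut out. Apply the divergence theorem to the field $\theta\,w(\theta)$ on each cell. On the $i$th hyperplane, the component of $\theta$ along the normal pointing out of $\{f_i=1\}$ is the constant $S_i/|Z_i|$. Summing over cells gives

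$$
\int(d\cdot w+\dot w)\prod_je^{u_jf_j}\,\mathrm d\theta=\sum_iS_i\,(e^{u_i}-1)\,N_{-i}\,q_{-i}(S_i,Z_i).
$$

We have $\dot w=0$ almost everywhere on $\{w=0\}$. Also $N=N_{-i}(1-Q+Qe^{u_i})$ with $Q=Q_{-i}(S_i,Z_i)$, and $(e^u-1)/(1-Q+Qe^u)=u+\partial_Q\Lambda(u,Q)$. Dividing by $N$ therefore gives

$$
d+\langle\dot w/w\rangle=\sum_iS_i\,q_{-i}(S_i,Z_i)\,\big[u_i+\partial_Q\Lambda\big(u_i,Q_{-i}(S_i,Z_i)\big)\big].\tag{A.3}
$$

*Step 2: expectations.* The summands in (A.3) have the same expectation, so consider $i=n$. Condition on the other observations and on $Z_n=z$. Abbreviate

$$
\eta=\chi/n,\qquad Q(s)=Q_{-n}(s,z),\qquad q(s)=q_{-n}(s,z),\qquad h(s,Q)=\int\Lambda(\eta\gamma,Q)\,\nu_{s,z}(\mathrm d\gamma).
$$

The conditional expectation of the $n$th summand is

$$
\eta\int s\,a(s,z)\,q(s)\,\mathrm ds+\int s\,\partial_Qh(s,Q(s))\,q(s)\,\mathrm ds.\tag{A.4}
$$

By (2.1), the average of the first term over $z$ is $\eta\langle\dot\rho\rangle_{-n}$. The conditional expectation of $K_n^w$ is $\int g(s)\,\mathrm ds$, where $g(s)=h(s,Q(s))\ge0$. It therefore suffices to show that the second term of (A.4) differs from $-\int g$ by at most $C\omega(b\delta)\int g$.

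*Step 3: integration by parts in $s$.* We claim that, for $0<|s|<b\delta$ and $Q\in[0,1]$,

$$
\limsup_{s'\to s}\frac{|h(s',Q)-h(s,Q)|}{|s'-s|}\le\frac{C\omega(b\delta)}{|s|}\,h(s,Q).\tag{A.5}
$$

Under Assumption 2′ this is immediate, because $\Lambda\ge0$. Suppose instead that $\eta\le1$. By (A.2), the function $\gamma\mapsto\Lambda(\eta\gamma,Q)$ and its derivative are bounded by $e\,\eta^2Q(1-Q)$, while $h(s,Q)\ge c_0\eta^2Q(1-Q)/(2e)$. Assumption 2 then gives (A.5).

On $0<|s|\le b\delta$, the function $g$ is locally Lipschitz and $\partial_Qh$ is jointly continuous. Hence, almost everywhere,

$$
(sg)'=g+s\,\partial_Qh\cdot q+\varepsilon(s),\qquad|\varepsilon(s)|\le C\omega(b\delta)\,g(s).
$$

The function $sg(s)$ tends to zero as $s\to0$. It vanishes for $|s|\ge b\delta$, where $Q(s)\in\{0,1\}$. Integrating over $(-b\delta,0)$ and $(0,b\delta)$ completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

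We prove a slightly more general statement, which is needed for Theorem 2. Consider the posterior proportional to $e^{\chi U_\tau}\mathrm d\pi_0$. It updates the non-random prior proportional to $e^{\chi\tau\rho}\mathrm d\pi_0$, so the definitions of Section 2.2 apply to it. Denote its expected regret by $r$, the expected regret of its leave-one-out version by $r_-$, and its regret statistic by $T$.

**Lemma 3.** *Uniformly over $\ln^2n\le\chi\le n$ and $|\tau|\le1/2$,*

$$
r\ge cn^{-k-1},\qquad r_-=(1+o(1))\,r,\qquad \mathrm E\,T=\big(k(1-\tau)+o(1)\big)\,r .
$$

*Under Assumption 2′, the same holds for $\tau=0$ uniformly over $\ln^2n\le\chi<\infty$.*

*Proof. Step 1: the lower bound.* For small $c_1>0$, with probability at least $1/2$ every $|S_i|$ exceeds $bc_1/n$. Then $R_n$ is constant on $B_{c_1/n}$. Also $\chi|\tau|\rho\le C$ on this ball, so the posterior density varies there by at most a constant factor. The posterior mass outside $B_{c_1/(2n)}$ is consequently bounded away from zero. On that set $\rho\ge cn^{-k-1}$, by (A.1) and Assumption 1. This proves the first claim, so every negligible term is $o(r)$.

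*Step 2: truncation.* Fix a small $\delta$; constants in negligible terms may now depend on it. Put

$$
\zeta(\theta)=\Big(e^{-\chi(4|\theta|/\delta-2)_+}-e^{-2\chi}\Big)_+,\qquad w=\zeta\,\varpi\,e^{\chi\tau\rho}.
$$

Then $0\le\zeta\le1$, with $\zeta=1-e^{-2\chi}$ on $B_{\delta/2}$ and $\zeta=0$ outside $B_\delta$.

Deleting an observation changes $U_\tau$ by at most $1/n$. On $\mathcal E_n$, Assumption 1 and part 1 of Lemma 1 therefore show that the posterior and all its leave-one-out versions put mass $O(e^{-c_\delta\chi})$ outside $B_{\delta/2}$. Multiplying the prior by $\zeta$ thus changes each log normalising constant by $O(e^{-c_\delta\chi})$. It changes each posterior by the same order in total variation.

Since $K_i=\ln(N/N_{-i})-u_iQ_{-i}$, the statistic $T$ changes by $O(ne^{-c_\delta\chi})$ on $\mathcal E_n$. This is negligible because $\chi\ge\ln^2n$. Off $\mathcal E_n$ we use $0\le\sum_iK_i/\chi\le1$ and $0\le\rho\le1$. Truncation therefore changes $r$, $r_-$ and $\mathrm E\,T$ negligibly. For the rest of the proof these symbols refer to the truncated posterior.

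*Step 3: the prior term.* We have $\dot w/w=\dot\varpi/\varpi+\chi\tau\dot\rho+\dot\zeta/\zeta$, and $|\dot\varpi/\varpi|\le C\delta$ on $B_\delta$. The function $\dot\zeta$ vanishes outside $B_\delta\setminus B_{\delta/2}$, where $|\dot\zeta|\le4\chi(\zeta+e^{-2\chi})$. As $U_\tau$ oscillates by at most $3/2$,

$$
\chi^{-1}\big|\langle\dot\zeta/\zeta\rangle\big|\le4\big\langle1(|\theta|>\delta/2)\big\rangle+C_\delta e^{-\chi/2}.
$$

The right-hand side has negligible expectation. Lemma 2 now gives

$$
\mathrm E\langle\dot\rho\rangle_{-n}-\tau\,\mathrm E\langle\dot\rho\rangle=\big(1+O(\delta+\omega(b\delta))\big)\,\mathrm E\,T+\text{negligible}.\tag{A.6}
$$

*Step 4: deleting one observation.* Let $J_i=1(|S_i|>b\delta)$, so that $\mathrm EJ_i\ge1-C\delta$. If $J_n=1$, then $f_n$ is constant on $B_\delta$ and $\langle\cdot\rangle=\langle\cdot\rangle_{-n}$. By independence and then exchangeability,

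$$
\mathrm E[J_n]\cdot r_-=\mathrm E\big[J_n\langle\rho\rangle\big]=\mathrm E\Big[\langle\rho\rangle\cdot\frac1n\sum_iJ_i\Big].
$$

By Hoeffding's inequality, the last average lies in $[1-2C\delta,1]$ except with negligible probability. Hence $r_-=(1+O(\delta))\,r$ up to a negligible term.

Finally, $\dot\rho/\rho$ is uniformly close to $k$ on $B_\delta\setminus\{0\}$ when $\delta$ is small. Substitute these two facts into (A.6), let $n\to\infty$, and then let $\delta\to0$. ∎

Taking $\tau=0$ proves Theorem 1 for finite $\chi$.

For $\chi=\infty$, fix $n$ and let $R_{n,-i}$ be the empirical risk with $H_i$ replaced by zero. Both $R_n$ and $R_{n,-i}$ take finitely many values. As $\chi\to\infty$, the posteriors $\Pi_\chi$ and $\Pi_{\chi,-i}$ therefore converge in total variation to $\Pi_\infty$ and $\Pi_{\infty,-i}$. Moreover,

$$
\frac{K_i}\chi=\frac1\chi\ln\frac{\int e^{-\chi R_n}\mathrm d\pi_0}{\int e^{-\chi R_{n,-i}}\mathrm d\pi_0}+\int(R_n-R_{n,-i})\,\mathrm d\Pi_{\chi,-i}\longrightarrow R_n^{\Pi_{\infty,-i}}-\min R_n .
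$$

By bounded convergence, the uniform estimates of Lemma 3 pass to the limit $\chi=\infty$.

For Corollary 1, note that $|u_i|\le\chi/n\to0$ and $\Gamma_i^2=H_i^2$. By (A.2), $K_i=(1+o(1))\,u_i^2Q_i(1-Q_i)/2$ uniformly over samples and over $i$. ∎

### A.4 Proof of Theorem 2

It suffices to show that, uniformly over $\ln^2n\le\chi\le\infty$,

$$
(2k-1)\,r_n(\chi)=\frac{2d}\chi+\overline R-\mathrm E\,R_n^{\Pi_\chi}+o(r_n(\chi)).\tag{A.7}
$$

The theorem follows on subtracting the case $\chi=\infty$. Let $\chi_0=n/\ln n$. For the posterior $\Pi$ of Lemma 3, put $v=\overline R-\mathrm E\,R_n^\Pi$.

*Step 1: $\chi\le\chi_0$.* We have $R_n^\Pi=n^{-1}\sum_i(H_iD_i-\Gamma_iQ_i)$. Replacing $Q_i$ by $Q_{-i}$ gives a statistic with mean $\overline R+r_-$. By (A.2),

$$
r_-+v=\frac1\chi\,\mathrm E\sum_iu_i(Q_i-Q_{-i})=(2+o(1))\Big(\mathrm E\,T-\frac d\chi\Big).
$$

Lemma 3 then gives, uniformly over $\ln^2n\le\chi\le\chi_0$ and $|\tau|\le1/2$,

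$$
\big((2k-1)(1-\tau)+o(1)\big)\,r=v+\tau r+\frac{2d}\chi.\tag{A.8}
$$

At $\tau=0$ this is (A.7).

*Step 2: comparison with the maximum.* Define

$$
F_\chi(\tau)=\frac1\chi\,\mathrm E\ln\int e^{\chi U_\tau}\mathrm d\pi_0,\qquad F_\infty(\tau)=\mathrm E\sup U_\tau .
$$

These functions are convex and nondecreasing in $\tau$, and nondecreasing in $\chi$. For finite $\chi$, we have $F_\chi'=r$ and $F_\chi=v+\tau r-\mathrm E\,\mathrm{KL}(\Pi\|\pi_0)/\chi$. Together with part 3 of Lemma 1, this gives

$$
F_\chi\le v+\tau r\le F_\infty\le F_{\chi_0}+C\ln^2n/n.\tag{A.9}
$$

We next show that $\ln^2n/n=o(F_\infty(-1/2))$. Since $k>1$, we can choose $k_1\in(1,k)$ and $p\in(1/(2k_1-1),1)$. Put $t=n^{-p}$, $\theta=(t,0,\dots,0)$ and $V=\xi(0)-\xi(\theta)$. Then $-V$ is the centred sample mean of $\Gamma\cdot1(0\le S<t)$.

Assumption 2 gives $\mathrm EV^2\ge ct/n$, and $nt\ge1$ gives $\mathrm EV^4\le C(t/n)^2$. By Hölder's inequality, $\mathrm EV_+=\frac12\mathrm E|V|\ge c\sqrt{t/n}$. Since $\mathrm EU_\tau(0)=0$,

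$$
F_\infty(-1/2)\ge\mathrm E\big(V-\tfrac32\rho(\theta)\big)_+\ge c\sqrt{t/n}-Ct^{k_1}\ge\tfrac c2\,n^{-(1+p)/2}.
$$

As $p<1$, the claim follows. By (A.9), both $F_\chi$ and $v+\tau r$ equal $(1+o(1))F_\infty$, uniformly over $\chi\ge\chi_0$ and $|\tau|\le1/2$. Also $1/\chi_0=o(F_\infty)$.

*Step 3: $\chi\ge\chi_0$.* At $\chi=\chi_0$, equation (A.8) now reads

$$
(\ln F_{\chi_0})'(\tau)=\frac{1+o(1)}{(2k-1)(1-\tau)} .
$$

Integrate in $\tau$ and use Step 2. Uniformly over $\chi_0\le\chi\le\infty$,

$$
F_\chi(\tau)/F_\infty(0)\to(1-\tau)^{-1/(2k-1)}.
$$

The number $r_n(\chi)$ is a subgradient of $F_\chi$ at zero. For $\chi=\infty$ this follows from $\sup U_\tau\ge\int U_\tau\,\mathrm d\Pi_\infty$. Hence, for $0<\tau\le1/2$,

$$
\frac{F_\chi(0)-F_\chi(-\tau)}\tau\le r_n(\chi)\le\frac{F_\chi(\tau)-F_\chi(0)}\tau .
$$

Letting $n\to\infty$ and then $\tau\to0$ gives $(2k-1)\,r_n(\chi)\sim F_\infty(0)$ uniformly. Step 2 gives $\overline R-\mathrm E\,R_n^{\Pi_\chi}\sim F_\infty(0)$ and $1/\chi=o(F_\infty(0))$. This proves (A.7) on the remaining range. ∎

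### A.5 Proof of Theorem 3

We work on $\mathcal E_n$, where all the $o(1)$ bounds below are deterministic. Part 3 of Lemma 1 gives

$$
\mathrm{KL}(\Pi_\chi\|\pi_0)\le\chi\sup U_0-\ln\int e^{\chi U_0}\mathrm d\pi_0\le C\ln n+C\chi\ln^2n/n .
$$

Every positive solution of (3.1) therefore lies between $2\sqrt{n\ln n}$ and $C\sqrt{n\ln n}$. Consider any $\chi$ in this interval.

Write $R_n-R_n(0)=\rho+\tilde\xi$, where $\tilde\xi=\xi-\xi(0)$, and put $t_n=n^{-1/(4k)}$. By Lemma 1, $\chi|\tilde\xi|=o(1)$ on $B_{t_n}$, and $\chi|\tilde\xi|\le C\ln^{3/2}n$ everywhere. By Assumption 1 and (A.1) with $k_2=4k/3$, we have $\chi\rho\ge cn^{1/6}$ outside the interior of $B_{t_n}$. Also by (A.1),

$$
N_0\equiv\int e^{-\chi\rho}\,\mathrm d\pi_0=\chi^{-\lambda+o(1)} .
$$

It follows that $\Pi_\chi$ puts negligible mass outside $B_{t_n}$, and that its density on $B_{t_n}$ is $(1+o(1))\,\varpi e^{-\chi\rho}/N_0$. The same bounds give $\chi(\min R_n-R_n(0))\to0$.

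Apply the divergence theorem to $\theta\,\varpi e^{-\chi\rho}$ on $B_{t_n}$. The boundary term is negligible, and hence so is

$$
\int_{B_{t_n}}\big(d+\dot\varpi/\varpi-\chi\dot\rho\big)\,\varpi e^{-\chi\rho}\,\mathrm d\theta .
$$

Assumption 3 now gives $\chi\rho^{\Pi_\chi}\to d/k=\lambda$. Since $\chi\int\tilde\xi\,\mathrm d\Pi_\chi\to0$, we also have $\chi\Delta_n(\chi)\to\lambda$. Finally,

$$
\mathrm{KL}(\Pi_\chi\|\pi_0)=-\ln N_0+O(1)=(\lambda/2+o(1))\ln n ,
$$

so (3.1) gives $\hat\chi^2\sim4(1+\lambda)\,n\ln n$. The Borel–Cantelli lemma yields the almost sure statements.

On $\mathcal E_n$ we have shown that $\hat r_n(\chi)=(1+o(1))\,T_n(\chi)/k$ for every $\chi$. In every sample $T_n(\chi)\le1+d/\chi$, and $\hat\lambda\le\hat\chi\le Cn$ because $\mathrm{KL}(\Pi_\chi\|\pi_0)\le\chi$. The complement of $\mathcal E_n$ therefore contributes negligibly to the expectations of $\hat r_n(\chi)$ and $T_n(\chi)$. Since $r_n(\chi)\ge cn^{-k-1}$, the last claim follows from Theorem 1. ∎
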